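\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\graphs}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\chiobs}{\chi^{\mathrm{obs}}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}[1]{\mathrm{Im}(#1)}
\DeclareMathOperator{\med}{med}

\title{Priorities encode homotopy classes:\\ a short proof by witness times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When robots move forward along fixed paths, a collision-free motion decides
which robot goes first in each pair that could collide. Gregoire proved that
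these priorities determine the homotopy class of the motion, and conversely,
provided that the pairwise collision regions are open, bounded and convex. We
give a short self-contained proof, which only needs these regions to be open
and connected. Collision avoidance, the endpoint conditions and the priorities
are together equivalent to one condition: for each potential collision, there
is a time at which the robot with priority has passed its collision position
and the other robot has not reached its own. Such witness times persist under
small perturbations and under medians, which gives the two directions of the
theorem. When the regions are also bounded, witness times give a direct proof of
Gregoire's characterization of feasible priority graphs as well.

\medskip
\noindent\textbf{Keywords:} multi robot systems, coordination space, priority
graph, homotopy class, median
\end{abstract}

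\section{Introduction}

\subsection{Motivation}

Robots that share an intersection can be coordinated without giving each of
them a trajectory. In the approach of Gregoire's thesis~\cite{thesis}, the
planner only says who yields to whom, and the robots choose their speeds
accordingly. The theorem on which this approach rests
\cite[Theorem~3.1.1]{thesis} describes the freedom left to the robots: the
motions that induce a given priority graph, if there are any, form exactly one
homotopy class. The purpose of this paper is to simplify its proof.

\subsection{Previous work}

\paragraph{Homotopy in the coordination space}
The coordination space goes back to O'Donnell and
Lozano-P\'erez~\cite{ODonnell}. Its homotopy classes were studied by Ghrist,
O'Kane and LaValle in connection with Pareto optimality~\cite{GOL,GL}.
Gregoire, Bonnabel and de~La~Fortelle related them to priorities, first defined
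through ``gates'' that a path has to cross~\cite{GBF12}.

\paragraph{The known proofs}
The proof in~\cite{thesis} has two stages. The first shows that a path induces
exactly one priority for each pair that can collide. It uses geometric
properties of completed obstacle regions, two lemmas on boundaries, and a
South-West and North-East completion lemma whose proof relies on convexity. The
second stage shows that priorities are locally constant, and deforms two paths
with the same priorities into a common third path. It uses stability of the free
region under minimum and maximum, and checks collisions and each endpoint
condition separately. The shortest earlier proof that we know is the version
in~\cite{GBF13}, which follows the same plan but fixes the endpoints and quotes
the completion lemma.

\paragraph{Deformations by lattice operations}
Deforming monotone paths by minima, maxima and changes of time is an existing
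idea. Besides~\cite{thesis,GBF13}, Raussen~\cite{Raussen} uses componentwise
maxima to contract spaces of monotone paths in models of concurrent programs,
and Krishnan~\cite{Krishnan} builds monotone homotopies from infima. The median
formula~\eqref{eq:median} below is a two-sided variant of the deformation
$\min\{\varphi(\cdot+\alpha),\max\{\varphi,\psi\}\}$ of~\cite{GBF13}.

\subsection{Contributions}

We replace the requirement that a path avoid a region \emph{at all times} by an
equivalent requirement: for each point of the region, two strict inequalities
hold \emph{at some time} (Lemma~\ref{lem:witness}). The equivalence comes from
the connectedness of $[0,1]$, and it includes the endpoint conditions. The
completion lemma, the boundary lemmas and the geometry of completed regions are
then no longer needed. One formula deforms a path directly into any other with
the same priorities, even if their endpoints differ, and it is checked at a
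single time for each potential collision. This proves the full theorem
of~\cite{thesis}, with ``open, bounded and convex'' relaxed to ``open and
connected''.

Section~\ref{sec:witness} sets up the model and introduces witness times.
Section~\ref{sec:homotopy} proves the theorem. Section~\ref{sec:feasible} is a
complement on feasible priority graphs, for bounded collision regions. No
result from the cited works is used in the proofs.

\section{Priorities: a description by witness times}
\label{sec:witness}

\paragraph{Sketch of the section}
Section~\ref{sec:model} recalls the definitions of~\cite{thesis}.
Section~\ref{sec:times} translates feasibility and priorities into the existence
of witness times.

\subsection{The coordination space and the priority graph}
\label{sec:model}

There are $n$ robots, and $x_i\in\RR$ is the position of robot $i$ along its
track. The coordination space $\chi:=\RR^n$ carries the componentwise order. Its
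canonical basis is $(\e_i)$, and we write $\one:=(1,\dots,1)$ and
$\RR_+:=[0,\infty)$. Two robots $i\neq j$ collide on a cylinder
\[
\chiobs_{ij}=\chiobs_{ji}=\{x\in\chi:(x_i,x_j)\in\kappa_{ij}\},
\]
and $\chiobs_{ii}:=\emptyset$. \emph{Throughout, each $\kappa_{ij}\subset\RR^2$
is assumed to be open and connected, possibly empty.} The same then holds for
$\chiobs_{ij}$. We call $\{i,j\}$ a collision pair if
$\chiobs_{ij}\neq\emptyset$.

A path is a continuous map on $[0,1]$. For a path $\varphi$ in $\RR^m$, let
\[
S(\varphi):=(\varphi(0)-\RR_+^m)\ \cup\ \im{\varphi}\ \cup\
(\varphi(1)+\RR_+^m).
\]

\begin{definition}[Feasible path]
A path $\varphi$ in $\chi$ is feasible if it is non-decreasing and $S(\varphi)$
meets no $\chiobs_{ij}$.
\end{definition}

Priorities are defined by means of the completed cylinders
$\chiobs_{i\succ j}:=\chiobs_{ij}-\RR_+\e_i+\RR_+\e_j$. Explicitly,
\begin{equation}
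x\in\chiobs_{i\succ j}\iff x_i\leq y_i\text{ and }x_j\geq y_j
\text{ for some }y\in\chiobs_{ij}.
\label{eq:completed}
\end{equation}

\begin{definition}[Priority graph]
A feasible path $\varphi$ induces the priority $i\succ j$ if $\im{\varphi}$
meets $\chiobs_{j\succ i}$. Its priority graph $\Gamma(\varphi)$ has the robots
as vertices, and an edge $(i,j)$ whenever $i\succ j$.
\end{definition}

Let $\graphs$ be the set of directed graphs on the robots that have exactly one
of the edges $(i,j)$, $(j,i)$ for each collision pair, and no other edge. A
graph is called feasible if it equals $\Gamma(\varphi)$ for some feasible path
$\varphi$.

\subsection{Witness times}
\label{sec:times}

\begin{definition}[Witness]
An $(i,j)$-witness of a path $\varphi$ at a configuration $y\in\chi$ is a time
$t\in[0,1]$ such that
\begin{equation}
\varphi_i(t)>y_i\quad\text{and}\quad\varphi_j(t)<y_j.
\label{eq:witness}
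\end{equation}
\end{definition}

\begin{lemma}[Witnesses and feasibility]
\label{lem:witness}
Let $\varphi$ be a non-decreasing path in $\chi$.
\begin{enumerate}[(a)]
\item If $s$ is an $(i,j)$-witness and $t$ is a $(j,k)$-witness at the same $y$,
then $s<t$. In particular, there cannot be both an $(i,j)$-witness and a
$(j,i)$-witness at $y$.
\item $\varphi$ is feasible if and only if, for all $i,j$ and all
$y\in\chiobs_{ij}$, it has an $(i,j)$-witness or a $(j,i)$-witness at $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\varphi_j(s)<y_j<\varphi_j(t)$, and $\varphi_j$ is non-decreasing.

(b) For $i\neq j$, put $p:=(\varphi_i,\varphi_j)$ and $c:=(y_i,y_j)$. The
projection of $S(\varphi)$ on these two coordinates is $S(p)$, so feasibility
means that $c\notin S(p)$ for all $i,j$ and $y\in\chiobs_{ij}$. A witness of
either kind is a time $t$ at which $p(t)$ is incomparable with $c$. It therefore
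suffices to show that
\[
c\in S(p)\iff c\text{ is comparable with every }p(t).
\]
The forward implication holds because $p$ is non-decreasing. For the converse,
the closed sets $\{t:p(t)\leq c\}$ and $\{t:p(t)\geq c\}$ cover $[0,1]$. Either
they meet, and then $c\in\im{p}$, or one of them is all of $[0,1]$, and then
$c\geq p(1)$ or $c\leq p(0)$.
\end{proof}

\begin{lemma}[Witnesses and priorities]
\label{lem:priorities}
Every feasible path has its priority graph in $\graphs$. Given $G\in\graphs$, a
non-decreasing path $\varphi$ is feasible with $\Gamma(\varphi)=G$ if and only
if
\begin{equation}
\text{for all $(i,j)\in E(G)$, $\varphi$ has an $(i,j)$-witness at every
$y\in\chiobs_{ij}$.}
\tag{W}\label{eq:W}
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi$ be feasible, and let $W_{ij}$ be the set of $y\in\chiobs_{ij}$ at
which it has an $(i,j)$-witness. By~\eqref{eq:completed}, $i\succ j$ means that
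$\varphi_i(t)\geq y_i$ and $\varphi_j(t)\leq y_j$ for some $t$ and some
$y\in\chiobs_{ij}$. As $\chiobs_{ij}$ is open, a small move of $y$ makes both
inequalities strict. Thus $i\succ j$ if and only if $W_{ij}\neq\emptyset$.

The sets $W_{ij}$ and $W_{ji}$ are open, since the
inequalities~\eqref{eq:witness} are strict. By Lemma~\ref{lem:witness}, they are
disjoint and cover the connected set $\chiobs_{ij}$. For a collision pair, one
of them is therefore $\chiobs_{ij}$ and the other is empty. Hence
$\Gamma(\varphi)\in\graphs$, and~\eqref{eq:W} holds for $G=\Gamma(\varphi)$.

Conversely, \eqref{eq:W} implies feasibility by Lemma~\ref{lem:witness}(b), and
gives $E(G)\subset E(\Gamma(\varphi))$. Both graphs are in $\graphs$, so they
are equal.
\end{proof}

\section{Feasible paths under assigned priorities}

\paragraph{Sketch of the section}
Section~\ref{sec:homotopy} shows that the paths satisfying~\eqref{eq:W}, if there
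are any, form one homotopy class. Section~\ref{sec:feasible} determines, for
bounded collision regions, when there are any.

\subsection{Priorities: a complete homotopy invariant}
\label{sec:homotopy}

As in~\cite{thesis}, deformations are continuous for the topology of pointwise
convergence, and they may move the endpoints.

\begin{definition}[Homotopic paths]
Two feasible paths $\varphi,\psi$ are homotopic if there are feasible paths
$H(\alpha)$, $\alpha\in[0,1]$, with $H(0)=\varphi$ and $H(1)=\psi$, such that
$\alpha\mapsto H(\alpha)(t)$ is continuous for each $t$.
\end{definition}

\begin{theorem}[Priorities encode homotopy classes]
\label{thm:main}
Assume that every $\kappa_{ij}$ is open and connected. Two feasible paths are
homotopic if and only if they have the same priority graph. Hence $\Gamma$
induces a bijection from the homotopy classes of feasible paths onto the
feasible priority graphs.
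\end{theorem}

\begin{proof}[Proof of invariance]
Take a homotopy $H$, a collision pair $\{i,j\}$ and a point $y\in\chiobs_{ij}$.
Let $A_{ij}$ be the set of $\alpha$ for which $H(\alpha)$ has an $(i,j)$-witness
at $y$. It is open in $[0,1]$, because a witness for $\alpha$ remains a witness
for nearby parameters. By Lemma~\ref{lem:witness}, $A_{ij}$ and $A_{ji}$ are
disjoint and cover $[0,1]$. So one of them, say $A_{ij}$, is all of $[0,1]$, and
every $H(\alpha)$ induces $i\succ j$. Since the graphs $\Gamma(H(\alpha))$ lie
in $\graphs$, they all coincide.
\end{proof}

For the converse, let $\med$ denote the middle one of three real numbers,
applied componentwise to vectors. It is continuous, and non-decreasing in each
argument. The idea is that \emph{the median of three witnesses is a witness of
the median path}.

\begin{proof}[Proof of uniqueness]
Let $\varphi$ and $\psi$ be feasible paths with the same priority graph $G$.
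Extend $\varphi$ to $\RR$ by $\varphi(0)+t\one$ for $t<0$ and by
$\varphi(1)+(t-1)\one$ for $t>1$. For $r\geq0$ and $t\in[0,1]$, set
\begin{equation}
h_r(t):=\med\bigl(\varphi(t-r),\ \psi(t),\ \varphi(t+r)\bigr).
\label{eq:median}
\end{equation}
This is continuous in $(r,t)$ and non-decreasing in $t$, and $h_0=\varphi$. For
$R:=1+\max_{t\in[0,1]}\|\varphi(t)-\psi(t)\|_\infty$ we have
$\varphi(t-R)\leq\psi(t)\leq\varphi(t+R)$ on $[0,1]$, so $h_R=\psi$. By
Lemma~\ref{lem:priorities}, $\alpha\mapsto h_{\alpha R}$ is the required
homotopy as soon as each $h_r$ satisfies~\eqref{eq:W}.

Take $(i,j)\in E(G)$ and $y\in\chiobs_{ij}$. By the same lemma, $\varphi$ and
$\psi$ have $(i,j)$-witnesses $s$ and $u$ at $y$. The three non-decreasing
curves in~\eqref{eq:median} satisfy the inequalities~\eqref{eq:witness} at the
respective times $s+r$, $u$ and $s-r$. Let
\[
w:=\med(s+r,\ u,\ s-r),
\]
which lies between $s$ and $u$, hence in $[0,1]$. At least two of the three
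times are $\leq w$, so at time $w$ at least two of the curves have $i$-th
coordinate $>y_i$. At least two of the three times are $\geq w$, so at time $w$
at least two of the curves have $j$-th coordinate $<y_j$. The median inherits
both inequalities, so $w$ is an $(i,j)$-witness of $h_r$ at $y$.
\end{proof}

\begin{remark}[Fixed endpoints and contractibility]
If $\varphi(t)=\psi(t)$, then $h_r(t)=\varphi(t)$ for all $r$. Common endpoints
therefore stay fixed, and the fixed-endpoint theorem of~\cite{GBF13} follows
too. Moreover, for fixed $\varphi$, the path $h_{\alpha R}$ depends continuously
on $(\alpha,\psi)$ in the uniform norm, because $R$ does, the extension of
$\varphi$ is uniformly continuous, and $\med$ is Lipschitz. Each homotopy class
is thus contractible in the uniform topology.
\end{remark}

\subsection{Existence of a path with assigned priorities}
\label{sec:feasible}

\paragraph{Note to the reader}
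The proof of the main theorem is complete. This subsection applies
Condition~\eqref{eq:W} to a second result, \cite[Theorem~3.2.2]{thesis}, whose
cycle criterion was announced in~\cite{GBF12}.

\medskip
For $G\in\graphs$, let $\chiobs_G:=\bigcup_{(i,j)\in E(G)}\chiobs_{i\succ j}$.
Say that $G$ admits the margin $r\geq0$ if $S(\varphi)$ misses
$\chiobs_G+[-r,r]^n$ for some non-decreasing path $\varphi$. An elementary cycle
is a directed cycle with no repeated vertex.

\begin{theorem}[Cycle criterion and safety margin]
\label{thm:feasible}
Assume that every $\kappa_{ij}$ is open, connected and bounded. A graph
$G\in\graphs$ is feasible if and only if
\begin{equation}
\bigcap_{(i,j)\in E(\C)}\chiobs_{i\succ j}=\emptyset
\quad\text{for every elementary cycle $\C$ of $G$.}
\label{eq:cycle}
\end{equation}
It admits the margin $r$ if and only if~\eqref{eq:cycle} holds with
$\chiobs_{i\succ j}+[-r,r]^n$ in place of $\chiobs_{i\succ j}$. A feasible graph
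admits either a largest margin or all margins.
\end{theorem}

The proof of sufficiency in~\cite{thesis} moves the robots by small steps when
there is a positive margin, and reaches margin zero by compactness. We instead
define passage times directly, by a continuous form of topological sorting. The
finite model for this is the classical acyclicity criterion for disjunctive
graphs in scheduling~\cite{RS}, recently applied to point conflicts at
intersections in~\cite{Lin}. Ranking elements by the measure of their sets of
predecessors is a device from utility theory~\cite{Neuefeind}.

\begin{proof}[Proof of the necessary condition]
Let $\varphi$ be feasible with $\Gamma(\varphi)=G$. By~\eqref{eq:W}
and~\eqref{eq:completed}, for each edge $(i,j)$ it has an $(i,j)$-witness at
every point of $\chiobs_{i\succ j}$. At a point of the intersection
in~\eqref{eq:cycle}, every edge of $\C$ would thus have a witness. By
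Lemma~\ref{lem:witness}(a), these times would increase strictly all the way
around $\C$, which is impossible.
\end{proof}

\begin{proof}[Proof of the sufficient condition]
Choose $M>0$ such that every $\kappa_{ij}$ lies in $I^2$, where $I:=[-M,M]$. An
event is a pair $(i,a)$ of a robot and a position $a\in I$. Draw an arrow
$(i,a)\to(j,b)$ if $(i,j)\in E(G)$ and $a\leq y_i$, $b\geq y_j$ for some
$y\in\chiobs_{ij}$. An arrow remains an arrow when its initial position $a$ is
lowered.

There is no closed walk of arrows. Otherwise, take a shortest one,
$(i_1,a_1)\to\dots\to(i_m,a_m)\to(i_1,a_1)$. If a robot occurs twice, rotate the
indices so that $i_1=i_k$ and $a_1\leq a_k$ with $k>1$. Then $(i_1,a_1)$ has an
arrow to the successor of $(i_k,a_k)$, which gives a shorter closed walk. So the
robots form an elementary cycle, and any $x$ with $x_{i_k}=a_k$ for all $k$
contradicts~\eqref{eq:cycle}.

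Let $D_k(i,a)$ be the set of $c\in I$ such that a walk, possibly of length zero,
leads from $(k,c)$ to some $(i,a')$ with $a'\leq a$. Since initial positions can
be lowered:
\begin{itemize}
\item $D_k(i,a)$ is an initial segment of $I$, possibly empty, and it grows with
$a$;
\item $D_i(i,a)=[-M,a]$, because a walk from $(i,c)$ to $(i,a')$ with $c>a'$
would give a closed walk;
\item $(i,a)\to(j,b)$ implies $D_k(i,a)\subset D_k(j,b)$ for all $k$.
\end{itemize}
Define
\[
T_i(a):=\frac{1}{2nM}\sum_{k=1}^n\operatorname{length}D_k(i,a)\in[0,1].
\]
Then $T_i$ is strictly increasing, and $(i,a)\to(j,b)$ implies
$T_i(a)\leq T_j(b)$. Put
$\varphi_i(t):=\sup\bigl(\{-M\}\cup\{a\in I:T_i(a)\leq t\}\bigr)$. This function
is non-decreasing and satisfies $\varphi_i(T_i(a))=a$. It thus maps $[0,1]$ onto
$I$, so it is continuous.

Given $(i,j)\in E(G)$ and $y\in\chiobs_{ij}$, openness provides
$(a,b)\in\kappa_{ij}$ with $a>y_i$ and $b<y_j$. Then $(i,a)\to(j,b)$. At
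$t:=T_i(a)$ we get $\varphi_i(t)=a>y_i$ and
$\varphi_j(t)\leq\varphi_j(T_j(b))=b<y_j$. So $\varphi$ satisfies~\eqref{eq:W},
and $G$ is feasible.
\end{proof}

\begin{proof}[Proof of the statements on margins]
First, $G$ is feasible if and only if it admits the margin $0$. Indeed, let
$\varphi$ be feasible with $\Gamma(\varphi)=G$. As seen above, it has a witness
at each $x\in\chiobs_G$, so $x$ is incomparable with some $\varphi(t)$ and is
not in $S(\varphi)$. Conversely, if $\varphi$ is non-decreasing and $S(\varphi)$
misses $\chiobs_G$, then $\varphi$ is feasible and induces the reverse of no
edge of $G$. Hence $\Gamma(\varphi)=G$ by Lemma~\ref{lem:priorities}.

The criterion for the margin $r$ follows by applying this equivalence and the
cycle criterion to the sections $\kappa_{ij}+[-r,r]^2$. These are again open,
connected and bounded, and they have the same collision pairs.

Finally, if $O$ is open and $r>0$, each point of $O+[-r,r]^n$ lies in
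$O+[-r',r']^n$ for some $r'<r$. As a cycle has finitely many edges, if the
criterion fails at $r>0$, it already fails at some smaller value. The margins
of a feasible graph therefore form a closed interval starting at $0$.
\end{proof}

\section{Conclusions and limitations}

\paragraph{Conclusions}
For open connected collision regions, the feasible paths with priority graph $G$
are the non-decreasing paths that satisfy~\eqref{eq:W}. A witness is given by
strict inequalities, so priorities cannot change during a deformation. Witnesses
pass to medians, so any two paths with the same priorities are joined by one.

\paragraph{Disconnected collision regions}
Connectedness cannot be dropped from Theorem~\ref{thm:main}. Take two robots and
$\kappa_{12}=(0,1)^2\cup(2,3)^2$. The polygonal path through $(0,0)$,
$(\frac32,0)$, $(\frac32,3)$, $(3,3)$ and its mirror image in the diagonal are
feasible, and each induces both $1\succ2$ and $2\succ1$. They have witnesses of
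opposite kinds at $(\frac12,\frac12)$. Lemma~\ref{lem:witness} uses no
assumption on $\kappa_{12}$, so the argument with the sets $A_{12}$ and $A_{21}$
still applies and shows that the two paths are not homotopic.

\end{document}
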